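\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\DMI}{\mathrm{DMI}}
\newcommand{\sigmatrue}{\sigma_{\mathrm{true}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of joint-task truthfulness for the DMI mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  \citet{frongillo2026joint} proved that an agent in the Determinant Mutual Information (DMI) mechanism cannot profit from misreporting, even after seeing all of their signals, provided that each peer applies one fixed rule independently to every task.
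  We give a short proof of this theorem, for any number of agents and answers and any admissible partition of the tasks.
  Once the agent's signals and reports are fixed, the answer matrices have independent rows, so they can be replaced by their means.
  What remains is the fact that the determinant of a nonnegative matrix is at most the product of its column sums in absolute value.
\end{abstract}

\section{Introduction} \label{sec:intro}

Peer prediction rewards answers that cannot be verified by comparing them with the answers of other agents.
The Determinant Mutual Information (DMI) mechanism of \citet{kong2020dominantly,kong2024dominantly} splits a batch of tasks into two blocks, tabulates the reports of two agents against each other on each block, and pays the product of the two determinants.
Kong showed that honesty is optimal when all strategies are \emph{consistent}, meaning that each agent passes their signals one at a time through the same, possibly random, rule.

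An agent who sees the whole batch first can instead use a \emph{joint-task} strategy, in which every report may depend on every signal.
\citet[Theorem~14]{frongillo2026joint} showed that this freedom is worthless against consistent peers.
That proof, the only one we know of for the general statement, expands each determinant by the Cauchy--Binet formula into a sum over subsets of tasks.
It then computes the expectation of each minor, discards the subsets containing a repeated signal or report, attaches a permutation to each remaining subset, and bounds the sum of the signs of these permutations.

We show that the expansion over subsets of tasks can be skipped altogether.
The agent's report on a task decides which row of the table that task is counted in.
With the agent's signals and reports held fixed, different rows therefore depend on different tasks and are independent, and the expected determinant is the determinant of the expected table.
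That table is a product of two square matrices, one describing the agent's misreports and one describing the peer.
A one-line bound on the determinant of the first matrix finishes the proof.

We illustrate the calculation for two answers in \S~\ref{sec:binary}.
The complete proof is in \S~\ref{sec:general} (Theorem~\ref{thm:main}) and does not rely on the illustration.
Of determinants it uses only their definition and the rule $\det(AB) = \det A \det B$.
Its equality case also identifies all best responses (Remark~\ref{rem:optima}).

The ingredients have all appeared before.
Factoring a determinant and bounding one factor is how \citet[Lemma~4.2]{kong2020dominantly} proves that DMI is information-monotone, and our bound is a rescaling of the fact used there that stochastic matrices have $\lvert\det\rvert \leq 1$.
\citet[\S\S~2.2 and~4]{chen2026data} summarize an arbitrary report vector by its empirical \emph{misreport matrix}, and apply the same factor-and-bound argument to the expected table to analyze their Gram determinant score; we borrow their term.
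That expectation commutes with the determinant when the rows are independent is standard; see \citet[\S~4]{derezinski2019exact} for a general study of such identities.
Our contribution is the observation that the DMI answer matrices, whose rows are in general dependent, have independent rows after conditioning, so that Kong's argument applies exactly to every realized deviation.

\section{Setting} \label{sec:setting}

The model is that of \citet{kong2020dominantly}, with the strategy space and notation of \citet{frongillo2026joint}.

\subsection{Tasks, signals, and strategies}

Each of $n \geq 2$ agents answers the same $T$ tasks, choosing from the answers $\C = \{1, \ldots, C\}$ with $C \geq 2$.
Agent $i$ observes a private signal vector $S_i = (S_i^1, \ldots, S_i^T) \in \C^T$ and submits a report vector $R_i = (R_i^1, \ldots, R_i^T) \in \C^T$.

\begin{assumption}[A priori similar tasks] \label{assume:iid}
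  The signal profiles $(S_1^t, \ldots, S_n^t)$ are independent and identically distributed across tasks $t \in [T]$.
\end{assumption}

\begin{definition}[Strategies] \label{def:strategies}
  A \emph{joint-task strategy} $\sigma$ assigns to each signal vector $s \in \C^T$ a distribution $\sigma(s)$ over report vectors.
  It is \emph{consistent} if $\sigma(s)(r) = \prod_{t} \hat\sigma(s^t)(r^t)$ for some $\hat\sigma : \C \to \Delta(\C)$ and all $s, r$.
  The \emph{truthful} strategy $\sigmatrue$ always reports $r = s$.
\end{definition}

Agents randomize privately: given all the signals, the vectors $R_i \sim \sigma_i(S_i)$ are drawn independently.

\subsection{The DMI mechanism}

The tasks are split in advance into blocks $T_1$ and $T_2$, each of size at least $C$.
Write $\ones_c \in \reals^C$ for the $c$th unit column vector.

\begin{definition}[DMI mechanism; \protect{\citealp[\S~5]{kong2020dominantly}}] \label{def:dmi}
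  The \emph{answer matrices} of agents $i \neq j$, for $\ell \in \{1,2\}$, and the payment to agent $i$ are
  \[
    M_\ell^{ij} \;:=\; \sum_{t \in T_\ell} \ones_{R_i^t}\, \ones_{R_j^t}^\top~,
    \qquad
    M_\DMI^{\,i} \;:=\; \sum_{j \neq i} \det M_1^{ij} \cdot \det M_2^{ij}~.
  \]
\end{definition}

\section{Binary reports} \label{sec:binary}

As an illustration, take two answers $H$ and $L$, a single block, and one consistent peer.
Say the peer reports $H$ with probability $p$ when agent $i$ sees $H$, and with probability $q$ when agent $i$ sees $L$.
Fix agent $i$'s signals and reports.
Among the tasks that $i$ reports as $H$, let $w$ have signal $H$ and $x$ have signal $L$.
Among those reported as $L$, let $y$ have signal $H$ and $z$ have signal $L$.
The mean of the answer matrix is then
\[
  \begin{pmatrix} w & x \\ y & z \end{pmatrix}
  \begin{pmatrix} p & 1-p \\ q & 1-q \end{pmatrix}~.
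\]
The two rows of the answer matrix count different tasks, so they are independent, and its expected determinant is $(wz - xy)(p - q)$.
Honest reporting would replace $wz - xy$ by $(w+y)(x+z)$, which is at least $|wz - xy|$.
The factor $p - q$ may be negative, but the payment contains it twice, once for each block.
For blocks of two tasks, this expected determinant was computed by \citet{frongillo2026peer}; see also \citet[Lemma~10]{frongillo2026joint}.

\section{General setting} \label{sec:general}

The same calculation works for every $C$.

\begin{theorem}[\protect{\citealp[Theorem~14]{frongillo2026joint}}] \label{thm:main}
  For any $n, C \geq 2$ and any blocks with $|T_1|, |T_2| \geq C$, if all agents other than $i$ use consistent strategies, then no joint-task strategy gives agent $i$ a higher expected payment $\E[M_\DMI^{\,i}]$ than $\sigmatrue$.
\end{theorem}

Since $\sigmatrue$ is itself consistent, the theorem implies that the truthful profile is a Bayes--Nash equilibrium when everyone may use joint-task strategies.
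Some restriction on the peers is necessary \citep[Example~12]{frongillo2026joint}.

\subsection{Factorization}

Fix a signal vector $s \in \C^T$ with $\Pr[S_i = s] > 0$ and any report vector $r \in \C^T$.
Let $u(s, r)$ be agent $i$'s expected payment for submitting $r$, given $S_i = s$.

\begin{definition}[Misreport and conditional report matrices] \label{def:matrices}
  For each block $\ell$ and peer $j$, define $C \times C$ matrices $K_\ell$ and $Q_j$ by
  \[
    K_\ell \;:=\; \sum_{t \in T_\ell} \ones_{r^t}\, \ones_{s^t}^\top~,
    \qquad
    (Q_j)_{a,b} \;:=\; \Pr[R_j^t = b \mid S_i^t = a]~,
  \]
  where row $a$ of $Q_j$ is set to zero if the signal $a$ has probability zero.
\end{definition}

Assumption~\ref{assume:iid} and the consistency of agent $j$ make the pairs $(S_i^t, R_j^t)$ i.i.d.\ across tasks.
Hence $Q_j$ is the same for all $t$, and given $S_i = s$ the reports $R_j^1, \ldots, R_j^T$ are independent, with $R_j^t$ distributed according to row $s^t$ of $Q_j$.

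\begin{lemma}[Factorization] \label{lem:factor}
  $\displaystyle u(s, r) = \det K_1 \cdot \det K_2 \cdot \sum_{j \neq i} (\det Q_j)^2$.
\end{lemma}

\begin{proof}
  Fix a peer $j$, let agent $i$ submit $r$, and take all expectations given $S_i = s$.
  Since $\E[\ones_{R_j^t}^\top] = \ones_{s^t}^\top Q_j$, we have $\E[M_\ell^{ij}] = K_\ell Q_j$.

  Row $c$ of $M_\ell^{ij}$ depends only on the peer's reports on the tasks $\{t \in T_\ell : r^t = c\}$.
  These $2C$ sets of tasks are disjoint, so the $2C$ rows of $M_1^{ij}$ and $M_2^{ij}$ are independent.
  Each monomial of $\det M_1^{ij} \cdot \det M_2^{ij}$ takes exactly one entry from each of these rows, so its expectation is obtained by replacing every entry with its mean.
  Therefore
  \[
    \E\bigl[\det M_1^{ij} \cdot \det M_2^{ij}\bigr]
    \;=\; \det(K_1 Q_j) \cdot \det(K_2 Q_j)
    \;=\; \det K_1 \cdot \det K_2 \cdot (\det Q_j)^2~.
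  \]
  Now sum over $j \neq i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
  Given $S_i$, agent $i$'s report is independent of the peers' reports, so every joint-task strategy earns $\E[u(S_i, R_i)]$.
  It thus suffices to show $u(s, r) \leq u(s, s)$.

  Let $m_\ell(a)$ be the number of tasks $t \in T_\ell$ with $s^t = a$.
  Whatever $r$ is, $K_\ell$ is nonnegative and its column $a$ sums to $m_\ell(a)$.
  Hence, with $\pi$ ranging over the permutations of $\C$,
  \begin{equation} \label{eq:bound}
    \lvert \det K_\ell \rvert
    \;\leq\; \sum_{\pi} \prod_{a \in \C} (K_\ell)_{\pi(a), a}
    \;\leq\; \prod_{a \in \C} \sum_{c \in \C} (K_\ell)_{c, a}
    \;=\; \prod_{a \in \C} m_\ell(a)~,
  \end{equation}
  where the second inequality holds because multiplying out the column sums produces every term on its left.
  When $r = s$, the matrix $K_\ell$ is diagonal and $\det K_\ell = \prod_a m_\ell(a)$.
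  So $r = s$ maximizes $\det K_1 \cdot \det K_2$, and by Lemma~\ref{lem:factor} it maximizes $u(s, r)$.
\end{proof}

\begin{remark}[All optimal strategies] \label{rem:optima}
  If every $\det Q_j$ is zero, or if some $m_\ell(a)$ is zero, then $u(s, r) = 0$ for all $r$.
  Otherwise, an optimal $r$ must make eq.~\eqref{eq:bound} tight in both blocks.
  No row of $K_\ell$ can then have two positive entries: as no column is zero, they would extend to a positive term of the multiplied-out product that does not come from a permutation.
  The $C$ columns thus have disjoint nonempty supports, which must be singletons.
  In other words, $r^t = \pi_\ell(s^t)$ on $T_\ell$ for a permutation $\pi_\ell$.
  Any such report has $\det K_\ell = \sgn(\pi_\ell) \prod_a m_\ell(a)$, so it is optimal exactly when $\sgn(\pi_1) = \sgn(\pi_2)$.
  This is the parity condition of \citet[Remark~19]{frongillo2026joint}.
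  It applies separately to each $s$: the permutations may vary with the signal vector, and the reports are unconstrained whenever some signal value is missing from a block.
\end{remark}

\end{document}
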